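# Nowcasting Contagion Trends Using Indirect Surveys on Slowly Drifting Networks: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Indirect surveys ask respondents how many members of a hidden population they know. The mean response is used to nowcast trends, on the premise that it is a fixed multiple of the prevalence. A contagion breaks this premise, because it moves between more and less visible parts of the network. We prove that the trend can nevertheless be tracked without any mixing assumption.

Consider a deterministic contagion on an arbitrary finite network, with a bounded transmission rate per case and arbitrary population-wide changes in transmission and removal. Suppose that the logarithms of the relative contact rates drift by a total of $V$ during time $T$. Suppose also that individual visibilities are fixed and differ by a factor of at most $e^\Lambda$, where $1\le\Lambda\le T$. Then the time-averaged error in the growth rate of the mean response is $O(\delta)$, where $\delta=(\Lambda V/T)^{1/3}+(\Lambda/T)^{1/2}$. For small $\delta$, no method based on the mean response has a better worst-case order.

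Under a bound on the sampling variance, and for $\delta$ small relative to the sampling error, we also determine the minimax error of nowcasting the prevalence from direct and indirect responses together. Weaker forms of the trend bound hold for renewal models with log-concave generation intervals, and for stochastic epidemics while cases are numerous and locally sparse.

## 1 Introduction

A direct survey learns about one person per response. An indirect survey learns about everyone the respondent knows, and it spares respondents from disclosing their own status. The price is bias, since people who are widely known are counted more often than others.

Srivastava et al. (2024) proposed using repeated indirect surveys to estimate *trends*. In their latent graph model, an independence assumption makes the expected response proportional to the prevalence. The unknown constant then cancels from every growth rate. Their method performs well on COVID-19 data.

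There is, however, no reason for an epidemic to respect this proportionality. It reaches well-connected people early (Christakis and Fowler 2010), and it travels between communities that a survey covers unevenly. The bias therefore changes even when nobody's reporting behavior does.

We ask two questions. (i) How wrong can the trend of an indirect survey be when the hidden population is generated by a contagion on an arbitrary network? (ii) How much of the advantage over direct surveys remains in that setting? For the deterministic model and the parameter ranges of Section 2, we answer both up to constant factors.

### 1.1 Related Work

**NSUM.** The Network Scale-Up Method estimates the size of a hidden population from indirect responses (Laga, Bao, and Niu 2021). Unequal visibility can be corrected by also interviewing the hidden population (Feehan and Salganik 2016). Díaz-Aranda et al. (2025) show that, on an adversarial instance with node set $N$, every deterministic estimator based on degrees and counts can be wrong by a factor $\Omega(\sqrt{|N|})$. Their positive results concern random networks drawn independently of the hidden population. We allow the dependence between visibility and infection that a contagion creates.

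**Trends from biased data.** Reinhart and Tibshirani (2021) argue that a biased survey can track trends provided that its bias changes slowly. Methods that combine biased and unbiased surveys over time place such a model on the bias (Dyrkton, Gustafson, and Campbell 2024). We derive the slow change from the dynamics. Mielke and Christiansen (2023) observe that group-dependent reporting distorts the growth rate, and they point to a single dominant group as a case where it can still be estimated.

**Ergodic theorems.** The classical reason for different signals to share a growth rate is Perron–Frobenius convergence, or weak ergodicity when rates vary in time (Cohen 1979). These arguments need a spectral gap or a contraction coefficient, which can be arbitrarily small. Birello et al. (2023) show that the transients can last months in a spatial epidemic. Our bounds apply during such transients, and to disconnected networks.

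**Tools.** Our key lemma is a one-sided estimate obtained by rescaling time, in the spirit of Bénilan and Crandall (1981) and Li and Yau (1986). It uses the distribution of ancestral lineages (Leibler and Kussell 2010). The idea that selection raises a population's growth rate goes back to Fisher (1930). Measuring nonstationarity by a variation budget follows Besbes, Gur, and Zeevi (2015), who obtain a $V^{1/3}T^{2/3}$ rate for a different problem. For renewal models we use total positivity (Karlin 1968).

### 1.2 Contributions

- For deterministic contagions with fixed visibilities and bounded transmission, we bound the time-averaged trend error by $60\delta$ on every network (Theorem 1). To our knowledge, this is the first such guarantee that needs neither an independence assumption nor mixing.
- We show that both terms of $\delta$ are necessary when $\delta$ is small, even if the mean response is observed without noise (Theorem 2).
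- Under a variance bound and for small $\delta$, we give a real-time prevalence estimator that is minimax optimal up to constants, and we quantify its gain over direct surveys (Theorem 3).
- For errors truncated at one, we extend the trend bound to log-concave generation intervals with bounded rates, at a logarithmic cost (Theorem 4). We prove a slower rate for large, locally sparse stochastic SIR and SIS epidemics (Theorem 5).

The proofs are in the Supplementary Material. Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless stated otherwise.

## 2 Methodology

### 2.1 Latent Graph Formulation with Contagion

Let $N$ be a finite population and $H_t\subseteq N$ the hidden population at time $t\in[0,T]$. Put $x_v(t)=P(v\in H_t)/|N|$, so that the prevalence is $f_t=\mathbf 1^\top x(t)$. A node may also stand for a group, in which case $x_v$ is that group's contribution to $f_t$.

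A respondent $u$ is drawn with probability $\pi_u$ and reports a hidden node $v$ with probability $q_{uv}$. The response $X_t$ has mean

$$g_t=\mathbb E(X_t)=w^\top x(t),\qquad w_v=|N|\sum_u\pi_uq_{uv}.$$

We call $w_v$ the *visibility* of $v$. With uniform sampling and accurate reports, it is the out-degree of $v$ in the latent graph.

The *log-bias* is $h_t=\log(g_t/f_t)$. Its derivative $h_t'=g_t'/g_t-f_t'/f_t$ is the error in the growth rate. In the model of Srivastava et al., $h$ is constant. We only ask that it be bounded.

**Assumption 1.** *The vector $w\ge0$ is fixed, $g_t>0$, and $\max_th_t-\min_th_t\le\Lambda$ for some $\Lambda\ge1$.*

This holds whenever $\max w/\min w\le e^\Lambda$. With uniform sampling and accurate reports, **every latent graph in which each person is known to someone satisfies it with $\Lambda=\max\{1,\log|N|\}$.**

The contagion spreads on a second network, which need not be related to the latent graph.

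**Assumption 2.** *The vector $x(t)\ge0$ solves*

$$x'=\beta(t)A(t)x-\gamma(t)x. \tag{1}$$

*Here $\beta$ and $\gamma$ are bounded measurable scalars with $0<\beta\le1$. The matrix $A(t)$ is nonnegative and absolutely continuous, and $\mathbf 1^\top Ax\le\mathbf 1^\top x$ along the solution. Moreover, $|A_{vu}'(t)|\le\epsilon(t)A_{vu}(t)$ for all $u,v$, where $\int_0^T\epsilon\le V$.*

The normalization chooses a time unit in which the average case transmits at rate at most one. We call the integral of $\epsilon$ over an interval the *drift* on that interval. It accounts for changing contact patterns and for the depletion of susceptibles (Section 3.1).

Population-wide changes enter through $\beta$ and $\gamma$ and use no drift. The true growth rate may therefore change abruptly and as often as it likes. Define

$$\delta=\delta(\Lambda,V,T)=\Big(\frac{\Lambda V}{T}\Big)^{1/3}+\Big(\frac\Lambda T\Big)^{1/2}.$$

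### 2.2 Leveraging the Dynamics

A change of clock and scale removes $\beta$ and $\gamma$ from (1). What remains has the following property.

**Lemma 1.** *Let $y\ge0$ solve $y'=A(t)y$ on $[0,\ell]$, with drift at most $\kappa\le1/2$. Let $G=w^\top y>0$ for some $w\ge0$, and put $r=G'/G$. If $0<z\le t/2$, $t+z\le\ell$ and $q\ge5\kappa+z/t$, then*

$$\log\frac{G(t+z)}{G(t)}\ge(1-q)\,z\,r(t),\qquad \log\frac{G(t)}{G(t-z)}\le(1+q)\,z\,r(t).$$

Thus **a growth rate can rise quickly, as when a faster subpopulation takes over, but it cannot fall quickly.** The true growth rate is bounded, so it must be nearly constant on most long windows, and the same goes for the survey. Two different constant rates would push $g_t/f_t$ out of its range. Making this quantitative gives our main result.

**Theorem 1.** *Under Assumptions 1 and 2, if $\Lambda\le T$, then*

$$\frac1T\int_0^T\Big|\frac{g_t'}{g_t}-\frac{f_t'}{f_t}\Big|\,dt\le60\,\delta .$$

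Hence **the survey tracks the trend whenever $T$ is large compared with $\Lambda(1+V)$, however slowly the network mixes.** The level may be wrong by a factor $e^\Lambda$, but only the logarithm of this factor enters the trend error.

The theorem also limits false alarms. The fraction of time at which the survey shows the wrong direction, while the true growth rate has magnitude at least $r_0$, is at most $60\delta/r_0$.

### 2.3 Tightness

A wave circling a ring of unevenly visible communities attains the bound.

**Lemma 2.** *Let $\Lambda\ge1$, $V\ge0$ and $\delta\le10^{-3}$. Let $M$ be an even integer in $[80\Lambda/\delta,82\Lambda/\delta]$. Then $M\le T/12$, and there are a system $y'=A(\tau)y$ on $[0,T]$ with $M$ nodes and drift at most $V$, and weights with $\max w/\min w=e^\Lambda$, with the following properties. For all $u,v$, we have $0<y_v\le e^\Lambda y_u$ and $y_v'/y_v\in[1/4,1]$. The function $\bar h=\log(w^\top y/\mathbf 1^\top y)$ satisfies*

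$$|\bar h'|\le\delta/12,\qquad |\bar h((i+1)M)-\bar h(iM)|\ge\Lambda/20$$

*for all integers $i\ge0$ with $(i+1)M\le T$.*

**Theorem 2.** *Let $\Lambda\ge1$, $V\ge0$ and $\delta\le10^{-3}$. There are two instances satisfying Assumptions 1 and 2 that have the same curve $(g_t)_{0\le t\le T}$, and whose true growth rates have mean absolute difference at least $c\delta$. In one of them the prevalence is constant.*

By the triangle inequality, **no processing of the mean response improves the worst-case order in Theorem 1.**

### 2.4 Comparison Against Direct Reporting

We now include sampling noise and estimate the prevalence itself.

**Assumption 3.** *The horizon $T$ is an integer and $f_*\le f_t\le1$. At each $t=1,\dots,T$ we observe a direct sample mean $\bar Y_t$ with $n\bar Y_t\sim\mathrm{Bin}(n,f_t)$, independently over $t$. We also observe an indirect sample mean $\bar X_t\ge0$ with mean $g_t$ and variance at most $\sigma^2g_t^2/d$. Here $\sigma^2=1/(nf_*)\le1$ and $d\ge1$.*

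The parameter $d$ is the variance reduction of the indirect question. For example, $n$ independent Poisson responses satisfy the assumption when $\min w\ge d$.

Let $W_t$ consist of the last $\min\{k,t\}$ survey times up to $t$. We use the direct responses only to calibrate the indirect ones:

$$\hat f_t=\bar X_t\,\frac{\sum_{s\in W_t}\bar Y_s}{\sum_{s\in W_t}\bar X_s},\qquad k=\big\lceil(\sigma/\delta)^{2/3}\big\rceil. \tag{2}$$

The *risk* of an estimator is $T^{-1}\sum_t\mathbb E\min\{1,|\log(\hat f_t/f_t)|\}$. An estimate that is zero or undefined has loss one.

**Theorem 3.** *Consider all instances satisfying Assumptions 1–3, with $\Lambda\le T$.*

*(a) Estimator (2) has risk at most $4\sigma/\sqrt d+64(\sigma^2\delta)^{1/3}$.*

*(b) Suppose $\delta\le\min\{\sigma,10^{-3}\}$ and $f_*\le e^{-\Lambda}/8$. Every estimator, even one that uses future data, has worst-case risk at least $c\,(\sigma/\sqrt d+(\sigma^2\delta)^{1/3})$. Every estimator that uses only direct responses has worst-case risk at least $c\sigma$.*

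In this range, **adding the indirect question reduces the minimax error from order $\sigma$ to order $\sigma/\sqrt{d_*}$, where $d_*=\min\{d,(\sigma/\delta)^{2/3}\}$.** When $\delta\le\sigma d^{-3/2}$, the full variance reduction survives the bias, up to a constant.

## 3 Results and Analysis

We now examine three standard epidemic models. The evaluation is analytical.

### 3.1 SIR on a Network

Let $a_{vu}\ge0$ be contact rates with $\sum_va_{vu}\le1$. In the mean-field SIR model, the probabilities $s_v$ and $i_v$ of being susceptible and infectious satisfy

$$i_v'=\beta s_v\lambda_v-\gamma i_v,\qquad s_v'=-\beta s_v\lambda_v,\qquad\lambda_v=\sum_ua_{vu}i_u.$$

This is (1) with $A_{vu}=s_va_{vu}$ and $\epsilon=\max_v\lambda_v$. Theorem 1 therefore covers this nonlinear model.

**Corollary 1.** *If Assumption 1 holds, $\Lambda\le T$, and $\lambda_v(t)\le\eta$ for all $v$ and $t$, then the mean absolute error in the growth rate is at most $60\big((\Lambda\eta)^{1/3}+(\Lambda/T)^{1/2}\big)$.*

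### 3.2 General Generation Intervals

Reproduction numbers are commonly estimated with a renewal equation for daily incidence (Cori et al. 2013). Its network version is

$$x_t=R_tA_t\sum_{a=1}^mp_a\,x_{t-a},\qquad t=0,\dots,T, \tag{3}$$

with nonnegative matrices and initial data. Define $f_t$, $g_t$ and $h_t$ from $x_t$ as before. Here a change of clock cannot remove $R_t$, so a different proof is needed.

**Theorem 4.** *Let $m\ge2$ and $T\ge2$. Let $p_1,\dots,p_m$ be a positive, log-concave probability vector. Suppose that*

- *$f_t>0$, $|\log R_t|\le B$ and $|\log(f_{t+1}/f_t)|\le B$;*
- *$e^{-\epsilon_t}A_t\le A_{t+1}\le e^{\epsilon_t}A_t$ entrywise, with $\epsilon_t\ge0$ and $\sum_t\epsilon_t\le V$;*
- *$1\le w_v\le e^\Lambda$ for all $v$, with $\Lambda\ge1$.*

*Then, for a constant $C$ depending only on $p$ and $B$,*

$$\frac1T\sum_{t=0}^{T-1}\min\{1,|h_{t+1}-h_t|\}\le C\,\delta(\Lambda+\log T,V,T).$$

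The factor $R_t$ may change every day. On the other hand, **some randomness in the generation interval is necessary.** Take $m=1$, let $A$ swap two nodes with $w=(1,e)$, and seed only one of them. Then $|h_{t+1}-h_t|=1$ forever, although $V=0$.

### 3.3 Stochastic Epidemics

Consider the Markov SIR or SIS process with contact rates as in Section 3.1. A susceptible node $v$ is infected at rate $\beta(t)\lambda_v(t)$, where $\lambda_v(t)=\sum_{u\in H_t}a_{vu}$. Cases recover at rate $\gamma(t)$. The functions $\beta\in(0,1]$ and $\gamma\in[0,1]$ are deterministic. We use the realized quantities

$$f_t=|H_t|/|N|,\qquad g_t=\mathbb E(X_t\mid H_t)=\sum_{v\in H_t}w_v/|N|.$$

**Theorem 5.** *Let $1\le w_v\le e^\Lambda$ with $\Lambda\ge1$, and let $0<\eta<1$. Let $\zeta$ be the first time at which $|H_t|<1/\eta$ or $\max_v\lambda_v(t)>\eta$. For every integer $T\ge1$,*

$$\frac1T\,\mathbb E\sum_{t=0}^{T-1}\mathbf 1_{\{t+1<\zeta\}}\min\{1,|h_{t+1}-h_t|\}\le C\sqrt{\frac{\Lambda}{\min\{T,\log(1/\eta)\}}}.$$

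So **the effect is not an artifact of the mean-field approximation.** We do not claim that this rate is optimal.

## 4 Discussion

**Survey Design.** Estimator (2) needs no question about network size. Its window depends on how fast the bias can move, which may be much slower than the epidemic. This suggests smoothing the ratio between the two surveys over a longer window than either survey alone.

**Targeted Surveys and Biased Reporting.** Self-selected respondents, incomplete knowledge of acquaintances, and unequal degrees all enter through $w$. They are covered as long as they are stable in time. Some such stability is unavoidable, because a common rescaling of all visibilities looks exactly like a change in prevalence.

**Limitations.** The guarantees are time averages, and a short episode of large error can occur when one subpopulation overtakes another. The constants are not optimized, so the results are scaling laws and should not be read as error bars for a single season. The lower bounds use a directed transmission network. Better bounds may hold for narrower classes of networks.

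## 5 Conclusions

An indirect survey need not be proportional to the prevalence in order to track its trend. For deterministic contagions with stable visibility and bounded transmission, the dynamics keep the bias from changing quickly at most times, on every network with small drift. For small $\delta$, the worst-case mean trend error has order exactly $\delta$. The same quantity determines how much an indirect question adds to a direct survey.

# Supplementary Material

## A Proofs

### Proof of Lemma 1

Iterating the integral equation for $y$ expresses $G$ as a sum over transmission chains:

$$G(t)=\sum_{j\ge0}\ \sum_{v_0,\dots,v_j}\ \int_{0<s_1<\dots<s_j<t}w_{v_j}\,y_{v_0}(0)\prod_{i=1}^jA_{v_iv_{i-1}}(s_i)\,ds. \tag{4}$$

Dividing by $G(t)$ gives a probability law on chains. Let $\Phi(t,s)$ be the solution operator of $y'=Ay$. Splitting a chain at one of its transmissions shows that the times $s_i$ have intensity

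$$I(s)=w^\top\Phi(t,s)A(s)y(s)/G(t),\qquad\text{with } I(t)=r(t).$$

We have $\partial_s\Phi(t,s)=-\Phi(t,s)A(s)$. The two terms of $I'$ that contain $A(s)^2$ therefore cancel, leaving $I'(s)=w^\top\Phi(t,s)A'(s)y(s)/G(t)$. Hence $|I'|\le\epsilon I$, and

$$e^{-\kappa}r(t)\le I(s)\le e^\kappa r(t)\qquad(0\le s\le t). \tag{5}$$

Let $\lambda=1\pm z/t$ and $E(s)=|\int_s^{\lambda s}\epsilon|$, so that $A(\lambda s)\ge e^{-E(s)}A(s)$. A given point lies between $s$ and $\lambda s$ for a set of $s\in[0,t]$ of length at most $z$. By Fubini's theorem, $\int_0^tE\le\kappa z$.

Write (4) at time $\lambda t$ and substitute $\lambda s_i$ for $s_i$. Jensen's inequality and (5) give

$$\log\frac{G(\lambda t)}{G(t)}\ge\log\mathbb E\exp\sum_i\big(\log\lambda-E(s_i)\big)\ge(\log\lambda)\int_0^tI-e^\kappa r(t)\kappa z.$$

Recall that $e^\kappa\le1+2\kappa\le2$. For $\lambda=1+z/t$, the right side is at least

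$$zr(t)\big[(1-\kappa)(1-z/t)-2\kappa\big]\ge(1-q)zr(t).$$

For $\lambda=1-z/t$, use $-\log(1-u)\le u+u^2$ on $[0,1/2]$. The right side is then at least

$$-zr(t)(1+2\kappa)(1+z/t+\kappa)\ge-(1+q)zr(t).\qquad\square$$

### Proof of Theorem 1

Put $\tau(t)=\int_0^t\beta$ and $y(\tau(t))=x(t)\exp\int_0^t\gamma$. Then $y'=Ay$ on an interval of length at most $T$. This change preserves the drift, the range of $h$, and $\int|h'|$. We work in the new clock and call it $t$ again.

Let $F=\mathbf 1^\top y$ and $G=w^\top y$. Their growth rates satisfy $0\le r_F\le1$ and $r_G\ge0$. Since $|h'|\le r_G+r_F=h'+2r_F$, every interval $J$ satisfies

$$\int_J|h'|\le\Lambda+2|J|. \tag{6}$$

As $\Lambda\le T$, this proves the theorem when $\delta>1/20$. Assume from now on that $\delta\le1/20$.

*One interval of small drift.* Consider an interval, relabeled $[0,\ell]$, with drift at most $\kappa\le1/20$. Let $16\Lambda\le b\le\ell/2$, and set

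$$z=\sqrt{\Lambda b},\qquad q=5\kappa+z/b,\qquad D(t)=\frac1z\log\frac{F(t+z)}{F(t)}.$$

Then $\Lambda\le z\le b/4$, $q\le1/2$ and $0\le D\le1$.

Increments of $\log G$ and $\log F$ over the same interval differ by at most $\Lambda$. By Lemma 1, for $t\in[b,2b-z]$ both $r_F(t)$ and $r_G(t)$ lie between

$$\frac{D(t-z)-\Lambda/z}{1+q}\qquad\text{and}\qquad\frac{D(t)+\Lambda/z}{1-q}.$$

Consequently,

$$|h'(t)|\le D(t)-D(t-z)+3q+3\Lambda/z.$$

The integral of $D(t)-D(t-z)$ over $[b,2b-z]$ telescopes and is at most $z$. Using (6) on $[2b-z,2b]$, we obtain

$$\int_b^{2b}|h'|\le15\kappa b+10\sqrt{\Lambda b}.$$

Sum this over $b=\ell/2,\ell/4,\dots$ as long as $b\ge16\Lambda$. The remaining initial interval has length at most $\min\{\ell,32\Lambda\}\le\sqrt{32\Lambda\ell}$, and we apply (6) to it. Since $10/(\sqrt2-1)+2\sqrt{32}<36$,

$$\int_0^\ell|h'|\le15\kappa\ell+36\sqrt{\Lambda\ell}+\Lambda. \tag{7}$$

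*The whole horizon.* Take $\kappa=(\Lambda V/T)^{1/3}\le\delta$. Split the horizon into $P\le1+V/\kappa$ intervals of drift at most $\kappa$, with $P=1$ if $V=0$. Then $\Lambda P/T\le\Lambda/T+\kappa^2\le\delta^2$. By (7) and the Cauchy–Schwarz inequality,

$$\int|h'|\le15\kappa T+36\sqrt{\Lambda PT}+\Lambda P\le(51\delta+\delta^2)T\le60\delta T.\qquad\square$$

### Proof of Lemma 2

Since $\Lambda/T\le\delta^2$, we have $M\le82\delta T\le T/12$. Index the nodes by the integers modulo $M$. Put

$$a=\Lambda/2,\qquad\omega=2\pi/M,\qquad U(\xi)=a\cos(\omega\xi),\qquad w_v=e^{U(v)}.$$

Then $a\ge1/2$ and $a\omega\le\delta/25$. The traveling wave $y_v(\tau)=\exp(\tau/2+U(v-\tau/2))$ solves

$$y_v'=\tfrac12\alpha(v-\tau/2)\,y_{v-1},\qquad\alpha(\xi)=(1-U'(\xi))\,e^{U(\xi)-U(\xi-1)}.$$

The first-order terms in $\log\alpha$ cancel. Explicitly,

$$\log\alpha=\big[\log(1-U')+U'\big]+\big[U(\xi)-U(\xi-1)-U'(\xi)\big],$$

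$$(\log\alpha)'=-\frac{U'U''}{1-U'}+\big[U'(\xi)-U'(\xi-1)-U''(\xi)\big].$$

Taylor's theorem gives $|\log\alpha|\le2a^2\omega^2$ and $|(\log\alpha)'|\le3a^2\omega^3$.

Every coordinate grows at a rate within $a\omega/2$ of $1/2$, so $|\bar h'|\le a\omega$. Clearly $y_v\le e^\Lambda y_u$.

At $\tau=iM$, the vector $y$ is proportional to $(e^{(-1)^iU(v)})_v$. Since $U(v+M/2)=-U(v)$,

$$|\bar h((i+1)M)-\bar h(iM)|=\log\frac1M\sum_v\cosh(2U(v))\ge\log\cosh a\ge0.12\,\Lambda.$$

The first inequality is Jensen's, using that $|\cos\omega v|\ge\cos^2\omega v$ and that the latter averages to $1/2$. The second uses convexity and $\log\cosh(1/2)>0.12$.

*Case $\delta\le2(\Lambda V/T)^{1/3}$.* The drift is at most $\frac32a^2\omega^3T=3(a\omega)^3T/\Lambda\le V$. This system has all the required properties.

*Case $\delta\le2(\Lambda/T)^{1/2}$.* Use instead the system $\tilde y_v'=\tilde y_{v-1}/2$ with $\tilde y(0)=y(0)$, which has no drift. With $K=2a^2\omega^2$, we have

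$$|y_v'-y_{v-1}/2|=|1-1/\alpha|\,y_v'\le Ky_v.$$

By comparison for positive linear systems, $e^{-K\tau}y\le\tilde y\le e^{K\tau}y$. The two log-biases therefore differ by at most $2KT\le16\Lambda/625$. Each increment above remains at least $(0.12-32/625)\Lambda\ge\Lambda/20$.

The new flow is positive and commutes with rotations of the ring. It thus preserves the initial inequalities $e^{-a\omega}\tilde y_v\le\tilde y_{v-1}\le e^{a\omega}\tilde y_v$ and $\tilde y_v\le e^\Lambda\tilde y_{v+j}$. All growth rates lie in $[e^{-a\omega}/2,e^{a\omega}/2]$, so the log-bias has slope at most $2a\omega\le\delta/12$ in absolute value. $\square$

### Proof of Theorem 2

Take $y$ and $w$ from Lemma 2, and put $F=\mathbf 1^\top y$ and $G=w^\top y$.

In the first instance, let $\beta=1$, $\gamma=F'/F$ and $x=e^{-\Lambda}y/F$. The prevalence is constant, and $g$ is proportional to $G/F$.

The second instance has one node, with $A=1$, $\beta=G'/G$, and the same $\gamma$. Its prevalence is proportional to $G/F$. Start it at $e^{-\Lambda}$, and choose its visibility so that the two curves $g$ coincide.

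The true growth rates differ by $\bar h'$, and $\int_0^T|\bar h'|\ge\lfloor T/M\rfloor\Lambda/20\ge c\delta T$. $\square$

### Proof of Theorem 3

*(a)* With all sums taken over $W_t$,

$$\frac{\hat f_t}{f_t}=\frac{\bar X_t}{g_t}\cdot\Big(\frac{\sum\bar X_s}{\sum g_s}\Big)^{-1}\cdot\frac{\sum\bar Y_s}{\sum f_s}\cdot\frac{g_t/f_t}{\sum g_s/\sum f_s}.$$

For $Z\ge0$ we have $\min\{1,|\log Z|\}\le2|Z-1|$. The first three ratios have mean one. The first two have standard deviation at most $\sigma/\sqrt d$, the second by Minkowski's inequality. The third has standard deviation at most $\sigma/\sqrt{|W_t|}$. Its average over $t$ is at most $2\sigma/\sqrt k$, because $k\le\lceil T^{1/3}\rceil\le T$.

The quantity $\sum g_s/\sum f_s$ is a weighted average of the numbers $e^{h_s}$. So the logarithm of the last factor is bounded in absolute value by the variation of $h$ across $W_t$. By Theorem 1, this averages to at most $60(k-1)\delta$.

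The risk is therefore at most $4\sigma/\sqrt d+4\sigma/\sqrt k+60(k-1)\delta$, which gives (a).

*(b)* We use Assouad's method with the Bretagnolle–Huber inequality (Tsybakov 2009, Chapter 2) in the following form. Let instances be indexed by bit vectors $b$, and suppose that flipping one bit changes the law of the data by at most $C$ in Kullback–Leibler divergence. Suppose there are disjoint sets $J_i$ of times such that, for $t\in J_i$, the value $\log f_t$ depends only on $b_i$ and changes by $\Delta_t\le1$ when $b_i$ is flipped. Then the worst-case risk is at least

$$\frac{e^{-C}}{4T}\sum_i\sum_{t\in J_i}\Delta_t.$$

In all instances below, $\min w=d$, $n\bar X_t$ is Poisson with mean $ng_t$, and all observations are independent. Assumption 3 then holds.

*The noise terms.* Take one node with $A=\beta=1$. Choose $\gamma$ so that $\log f$ is linear between integers, with $f_t=f_*e^{b_t\Delta}$. Flipping a bit costs divergence at most $Cnf_*\Delta^2$ in the direct data and $Cndf_*\Delta^2$ in all the data. The choice $\Delta=\sigma$ gives the bound for direct estimators. The choice $\Delta=\sigma/\sqrt d$ gives the bound $c\sigma/\sqrt d$ for all estimators.

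*The bias term.* Take the ring of Lemma 2, with $w$ rescaled so that $\min w=d$. Since $\delta\le\sigma$, we have $k\le2(\sigma/\delta)^{2/3}$. Hence $k\delta\le1/5$ and $5k\le M$.

Tile the line by blocks of length $5k$, and keep those inside $[0,T]$. On block $i$, let $\varphi_i$ rise from zero with slope $1/4$ for time $2k$, stay at $k/2$ for time $k$, and return to zero with slope $-1/4$. Let it vanish elsewhere. Define

$$\tau_b(t)=\frac t2+\sum_ib_i\varphi_i(t),\qquad x(t)=2f_*\,e^{\bar h(t/2)}\,\frac{y(\tau_b(t))}{w^\top y(\tau_b(t))}.$$

This solves (1) with matrix $A(\tau_b(t))$, with $\beta=\tau_b'\in[1/4,3/4]$, and with a bounded positive $\gamma$. The drift is at most $V$. The curve $g_t=2f_*e^{\bar h(t/2)}$ does not depend on $b$, while

$$f_t=2f_*\exp\big(\bar h(t/2)-\bar h(\tau_b(t))\big).$$

The exponent has magnitude at most $k\delta/24$. So $f_t\in[f_*,4f_*]$, and with communities of equal size the prevalence within each is at most $1/2$. Flipping one bit affects only the direct data in its block, and costs divergence at most $Cknf_*(k\delta)^2\le C$.

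On the flat part of a block, the separation is $\Delta_t=|\bar h((t+k)/2)-\bar h(t/2)|$. Telescoping and Lemma 2 give

$$\sum_{t=2iM}^{2(i+1)M-1}\Delta_t\ge\Big|\sum_{j=0}^{k-1}\big[\bar h((i+1)M+\tfrac j2)-\bar h(iM+\tfrac j2)\big]\Big|\ge k\Big(\frac\Lambda{20}-\frac{k\delta}{12}\Big)\ge\frac{k\Lambda}{30}.$$

At least $T/(4M)$ of these ranges of $t$ lie in $[5k,T-5k]$. The sum of $\Delta_t$ over that interval is thus at least $ck\delta T$.

The flat parts of the five tilings with offsets $0,k,\dots,4k$ cover the interval, so one tiling captures a fifth of the sum. For that tiling, the worst-case risk is at least $ck\delta\ge c(\sigma^2\delta)^{1/3}$. The larger of the two lower bounds is at least half their sum. $\square$

### Proof of Theorem 4

We first study the one-node equation. Given a sequence with $|\varrho_t|\le K$, set $Z_0=1$, $Z_t=0$ for $t<0$, and $Z_t=e^{\varrho_t}\sum_ap_aZ_{t-a}$ for $t\ge1$.

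Then $Z_t$ is the total weight of the chains $0=s_0<\dots<s_\nu=t$, where a chain has weight $\prod_{i\ge1}e^{\varrho_{s_i}}p_{s_i-s_{i-1}}$. Let $P_t$ be the normalized law on chains. Put $\mu_t=\mathbb E_t\nu$ and $\rho_t=\log(Z_{t+1}/Z_t)$.

**Lemma 3.** *With constants depending only on $p$ and $K$:*

*(i) $|\rho_t|\le C$, $|\mu_{t+1}-\mu_t|\le C$, and $\mu_{t+z}-\mu_t\ge z/m-C$.*

*(ii) Changing $\varrho$ by at most $\eta$ in the supremum norm, within $[-K,K]$, changes $\rho_t$ by at most $C\eta$ and $\mu_t$ by at most $C\eta t$.*

*(iii) $\mathrm{Var}_t(\nu)\ge ct$ for $t\ge2$.*

*Proof.* We have $Z_{t+1}\ge e^{-K}p_1Z_t$. Hence $Z_{t-a}\le CZ_t$ for $a\le m$, and so $|\rho_t|\le C$. Under $P_t$, the last step has length $a$ with probability $\pi_{t,a}=e^{\varrho_t}p_aZ_{t-a}/Z_t$, and $\pi_{t,1}\ge c$.

For a sequence with $|\xi_t|\le1$, let $Q_t=\mathbb E_t\sum_{i\ge1}\xi_{s_i}$. Then $Q_t=\xi_t+\sum_a\pi_{t,a}Q_{t-a}$. Each of $Q_{t+1},\dots,Q_{t+m}$ is thus within $m$ of a convex combination of the last $m$ values up to time $t$, with weight at least $c^m$ on $Q_t$.

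The spread $O_t$ of those last values therefore satisfies $O_{t+m}\le(1-c^m)O_t+2m$, and is bounded. Hence $|Q_{t+1}-Q_t|\le C$. For $\xi\equiv1$ we have $Q=\mu$, and the minimum of the last $m$ values gains at least one every $m$ steps. This proves (i).

Since $Q_t$ is the derivative of $\log Z_t$ in the direction $\xi$, the first part of (ii) follows. Each $\pi_{t,a}$ then also changes by at most $C\eta$. Marking the changed quantities by tildes,

$$\mu_t-\tilde\mu_t=\sum_a\pi_{t,a}(\mu_{t-a}-\tilde\mu_{t-a})+\sum_a(\pi_{t,a}-\tilde\pi_{t,a})(\tilde\mu_{t-a}-\tilde\mu_{t-1}).$$

The last sum is $O(\eta)$, and induction completes (ii).

Adding an interior point to a chain multiplies its weight by a factor in $[c,C]$. Call an odd $s\in(0,t)$ *free* if $s-1$ and $s+1$ belong to the chain. Adding these two points is an at most four-to-one map, so $s$ is free with probability at least $c$.

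Condition on the chain at all even times and all odd times that are not free. The free times are then present independently, with probabilities in $[c,1-c]$. The law of total variance gives (iii). $\square$

For the rest of the proof, constants depend on $p$ and $B$. Put

$$L=\Lambda+\log T,\qquad\theta_0=(m+1)(B+1)+\log(1/p_1),\qquad K=B+\theta_0+3.$$

Consider an interval, relabeled $\{0,\dots,\ell\}$, with drift at most $\kappa$. Let $V_t$ be the drift from $0$ to $t$. For $1/2\le b\le\ell/2$, put $u=\kappa+\sqrt{L/b}$ and $z=\lceil\sqrt{Lb}\rceil$. We claim that

$$\sum_{b\le t<2b}\min\{1,|h_{t+1}-h_t|\}\le Cub. \tag{8}$$

This is trivial unless $u$ is smaller than a constant of our choosing, so assume that it is. We will use $z\le2ub$, $uz\ge L$, $bu^2\ge L$ and $u\ge1/T$. In particular, $z$ is large. Fix $t$ with $[t-z,t+z+1]\subseteq[b,2b]$.

**Step 1: comparing generations with scalar curves.** Write $x_s=\sum_jx_s^{(j)}$, where

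$$x^{(0)}_s=R_sA_s\sum_{a>s}p_ax_{s-a},\qquad x_s^{(j+1)}=R_sA_s\sum_{a\le s}p_ax^{(j)}_{s-a}.$$

Define scalar sequences by $\chi^\pm_0(s)=\mathbf 1_{\{s=0\}}$ and $\chi^\pm_{j+1}(s)=R_se^{\pm V_s}(p*\chi^\pm_j)(s)$.

For nonnegative sequences, write $\varphi\preceq\psi$ if $\varphi(s')\psi(s)\le\varphi(s)\psi(s')$ for all $s<s'$. This relation is preserved by nonnegative combinations in either argument, and two such relations can be multiplied. It is also preserved by convolution with $p$, since

$$(p*\varphi)(s)(p*\psi)(s')-(p*\varphi)(s')(p*\psi)(s)=\sum_{i<i'}\big[\varphi(i)\psi(i')-\varphi(i')\psi(i)\big]\big[p_{s-i}p_{s'-i'}-p_{s-i'}p_{s'-i}\big],$$

and the last bracket is nonnegative by log-concavity.

As sequences in $s$, every entry of $A_s$ lies between $e^{-V_s}$ and $e^{V_s}$ in the order $\preceq$. Also, $\chi_0^-\preceq\psi$ for every $\psi$. For $i\ge m$, each coordinate of $x^{(0)}$ is $\preceq\chi_i^+$, because the former vanishes from time $m$ on and the latter vanishes before time $m$. By induction, every coordinate satisfies

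$$\chi_i^-\preceq x_v^{(j)}\quad(i\le j),\qquad x_v^{(j)}\preceq\chi_i^+\quad(i\ge j+m). \tag{9}$$

**Step 2: the growth of one generation.** Let $Z_s(\theta)$, $\mu_s(\theta)$, $\rho_s(\theta)$ and $P_{s,\theta}$ refer to $\varrho_s=\log R_s+\theta$. A superscript $\pm$ adds $\pm V_s$ to $\varrho_s$. Thus $Z_s^\pm(\theta)=\sum_ie^{\theta i}\chi_i^\pm(s)$.

For $|\theta|\le\theta_0+1$ and $|s-t|\le z$, we show that, coordinatewise,

$$\begin{aligned}j\le\mu_t(\theta)&\ \Longrightarrow\ x_{s+1}^{(j)}\le e^{\rho_s(\theta)+C_1u}\,x_s^{(j)},\\ j\ge\mu_t(\theta)&\ \Longrightarrow\ x_{s+1}^{(j)}\ge e^{\rho_s(\theta)-C_1u}\,x_s^{(j)}.\end{aligned} \tag{10}$$

Suppose $j\le\mu_t(\theta)$, and let $\Psi=\log Z_s^+$ as a function of $\theta$. Then $\Psi'=\mu_s^+$. Lemma 3 gives $\Psi''\ge cb$ and $|\mu_s^+(\theta)-\mu_t(\theta)|\le Cub$.

Put $\theta_1=\theta+C'u$ and $\theta_2=\theta+2C'u$. For a large constant $C'$, we have $\Psi'(\theta_1)\ge j+m$. Markov's inequality applied to $e^{(\theta_1-\theta_2)\nu}$ then gives

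$$P^+_{s,\theta_2}(\nu<j+m)\le e^{\Psi(\theta_1)-\Psi(\theta_2)+(\theta_2-\theta_1)\Psi'(\theta_1)}\le e^{-cb(C'u)^2}\le1/T.$$

Let $\psi=\sum_{i\ge j+m}e^{\theta_2i}\chi_i^+$. By (9), $x_v^{(j)}\preceq\psi$. Moreover, $\psi(s)\ge(1-1/T)Z_s^+(\theta_2)$ and $\psi(s+1)\le Z_{s+1}^+(\theta_2)$. Lemma 3(ii) now gives the first line of (10).

For the second line, put $\theta_2=\theta-2C'u$ and $\varphi=\sum_{i\le j}e^{\theta_2i}\chi_i^-$, so that $\varphi\preceq x_v^{(j)}$. The same bound for the upper tail gives $\varphi(s+1)\ge(1-1/T)Z^-_{s+1}(\theta_2)$, while $\varphi(s)\le Z_s^-(\theta_2)$. Lemma 3(ii) again applies.

**Step 3: only a narrow band of generations matters.** For $[s,s+z]\subseteq[b,2b]$, define $\vartheta_s\in[-\theta_0,\theta_0]$ by

$$\log\frac{Z_{s+z}(\vartheta_s)}{Z_s(\vartheta_s)}=\log\frac{f_{s+z}}{f_s}.$$

As a function of $\theta$, the left side has derivative $\mu_{s+z}-\mu_s\ge z/(2m)$. At $\theta_0$ it is at least $Bz$, since every step contributes at least $\theta_0-B+\log p_1$. At $-\theta_0$, each $Z$ is at most $e^{-m(B+1)}$ times the largest of its $m$ predecessors, so the left side is at most $C-(B+1)z\le-Bz$. Hence $\vartheta_s$ exists and is unique.

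With $C_2=2m(C_1+1)$, put $\theta^+=\vartheta_{t+1}+C_2u$ and $\theta^-=\vartheta_{t-z}-C_2u$. Let $F_s^+$ be the total mass at time $s$ of the generations $j\ge\mu_t(\theta^+)$. Let $F_s^-$ be that of the generations $j\le\mu_t(\theta^-)$. By (10),

$$f_{t+1+z}\ge F^+_{t+1+z}\ge F^+_{t+1}\frac{f_{t+1+z}}{f_{t+1}}e^{uz},\qquad F_t^-\le F^-_{t-z}\frac{f_t}{f_{t-z}}e^{-uz}.$$

Thus $F^+_{t+1}\le e^{-L}f_{t+1}$ and $F_t^-\le e^{-L}f_t$. One more use of (10) gives $F_t^+\le CF^+_{t+1}$ and $F^-_{t+1}\le CF_t^-$. At times $t$ and $t+1$, these generations therefore contribute a fraction at most $Ce^{\Lambda-L}\le Cu$ of both $f$ and $g$.

The remaining generations satisfy $\mu_t(\theta^-)<j<\mu_t(\theta^+)$. There is at least one, so $\theta^-<\theta^+$. By (10), their coordinates grow from $t$ to $t+1$ by factors between $e^{\rho_t(\theta^-)-C_1u}$ and $e^{\rho_t(\theta^+)+C_1u}$. With $C_3$ the Lipschitz constant of $\rho_t$ from Lemma 3(ii),

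$$|h_{t+1}-h_t|\le C_3(\vartheta_{t+1}-\vartheta_{t-z})+Cu.$$

When summed over $t$, the first term telescopes to $O(z)$. The $O(z)$ excluded values of $t$ cost at most one each. This proves (8).

**Step 4: summation.** Summing (8) over $b=\ell/2,\ell/4,\dots$ and adding the first step bounds the cost of the interval by $C(\kappa\ell+\sqrt{L\ell})$.

Take $\kappa=(LV/T)^{1/3}$. A greedy partition splits $\{0,\dots,T\}$ into $P\le1+V/\kappa$ intervals of drift at most $\kappa$, with $P=1$ if $V=0$. The steps between intervals cost at most $P-1\le\sqrt{PT}$. The total is at most $C(\kappa T+\sqrt{LPT})\le CT\,\delta(L,V,T)$. $\square$

### Proof of Theorem 5

Let $L=\min\{T,\lfloor\log(1/\eta)/12\rfloor\}$. If $L<\Lambda$, the claim is trivial. Otherwise, cover $[0,T]$ by at most $2T/L$ consecutive windows of length $L$, extending $\beta$ and $\gamma$ if needed.

Fix a window, relabel its start as time $0$, and condition on the past. We may assume $\zeta>0$. Let $S_t$ be the susceptible set and $Z_t$ the indicator vector of $H_t$.

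Let $x$ solve (1) with $x(0)=Z_0$ and the constant matrix $A_{vu}=\mathbf 1_{\{v\in S_0\}}a_{vu}$. Let $\Phi$ be its solution operator and $\tilde h$ its log-bias. By Theorem 1, $\int_0^L|\tilde h'|\le60\sqrt{\Lambda L}$.

Let $J$ be the number of infections and recoveries in the window. Their total rate is at most $2|H_s|$, and $\mathbb E|H_s|\le e^s|H_0|$. Hence $\mathbb EJ\le2e^L|H_0|$.

Fix $t\le L$ and $\psi\in[0,1]^N$. The vector $\psi_s=\Phi(t,s)^\top\psi$ has entries in $[0,e^L]$. Variation of constants gives

$$\psi^\top(Z_t-x(t))=\int_0^t\beta\sum_v\psi_{s,v}\big(\mathbf 1_{\{v\in S_s\}}-\mathbf 1_{\{v\in S_0\}}\big)\lambda_v(s)\,ds+\mathcal M.$$

Here $\mathcal M$ is a compensated sum of jumps of size at most $e^L$, so $\mathbb E\mathcal M^2\le e^{2L}\mathbb EJ$. On $\{t<\zeta\}$, the integral has magnitude at most $Le^L\eta J$. Since $|H_0|\ge1/\eta$,

$$\mathbb E\big[\mathbf 1_{\{t<\zeta\}}\,|\psi^\top(Z_t-x(t))|\big]\le4e^{3L}\sqrt\eta\,|H_0|.$$

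Both $e^{h_t}$ and $e^{\tilde h_t}$ lie in $[1,e^\Lambda]$, and $\mathbf 1^\top x(t)\ge e^{-L}|H_0|$. Therefore

$$|h_t-\tilde h_t|\le|e^{h_t}-e^{\tilde h_t}|\le\frac{|w^\top(Z_t-x(t))|+e^\Lambda|\mathbf 1^\top(Z_t-x(t))|}{e^{-L}|H_0|}.$$

Apply the preceding bound with $\psi=\mathbf 1$ and $\psi=e^{-\Lambda}w$. Since $\Lambda\le L$ and $\sqrt\eta\le e^{-6L}$,

$$\mathbb E\big[\mathbf 1_{\{t<\zeta\}}|h_t-\tilde h_t|\big]\le8e^{5L}\sqrt\eta\le8e^{-L}.$$

The window thus contributes at most $60\sqrt{\Lambda L}+16Le^{-L}$ in expectation. Summing over windows and dividing by $T$ gives $C\sqrt{\Lambda/L}$. Finally, $L\ge\min\{T,\log(1/\eta)\}/24$. $\square$
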